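# Mode Retention under Classifier-Free Guidance: Sharp Worst-Case Exponents and Randomized Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) suppresses some modes of the requested class. We determine how severe this suppression can be, for continuous-time sampling with exact scores and arbitrary compactly supported data in any dimension. Consider a class of prior probability $\pi$, a sampler of stochasticity $\eta>0$ started from the noised class law, and any adaptive guidance scale in $[1,w]$, with $w>1$. Every set of conditional mass $m$ is generated with probability at least
$$\big(\pi^{\frac{w-1}{2w-1}}\,m\big)^{\kappa},\qquad \kappa=1+w(w-1)(\eta+\eta^{-1})^2 .$$
The exponent is sharp for constant-scale CFG on the real line. More generally, we identify the worst-case probability to leading exponential order as $m\pi\to0$ with $m,\pi\le1/2$. DDPM uniquely minimizes the exponent, at $(2w-1)^2$, and deterministic DDIM admits no polynomial guarantee. This loss is not forced by the envelope $\rho\le p^{1-w}(p^c)^w$ through which CFG suppresses low-evidence samples. A feedback policy with a random threshold obeys the same envelope and retains probability at least $m^w$ for every $\eta\ge0$, the best guarantee in terms of $m$ alone that the envelope allows. The policy uses exact evidence, a matched initial law and an unbounded scale.

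## 1 Introduction

Classifier-free guidance extrapolates from the unconditional score of a diffusion model through its conditional score (Ho & Salimans, 2022). It is used with both stochastic DDPM and deterministic DDIM sampling (Ho et al., 2020; Song et al., 2021), and its best-known cost is diversity. Strong guidance can improve a single sample while reducing what repeated sampling discovers (Wang et al., 2026).

The guided sampler does not generate the power tilt whose score it follows (Bradley & Nakkiran, 2025). Its density contains a further factor that penalizes score separation accumulated along trajectories (Skreta et al., 2025; Jiang & Ma, 2026). Anonymous (2027) shows that one running penalty gives this factor throughout the family from DDPM to DDIM, and extends the formula to evidence-dependent scales. These identities do not say how small the factor can be on a part of the class that one wants to keep. This leads to our question:

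*If a subpopulation makes up a fraction $m$ of the class, how much probability is it guaranteed under guidance, and which sampler and policy guarantee the most?*

Detailed analyses of diversity loss mostly concern structured data. They cover entropy reduction in Gaussian mixtures (Wu et al., 2024), concentration at the edge of one-dimensional supports (Chidambaram et al., 2024), and suppression of weaker mixture components (Jin et al., 2026). Pfrommer et al. (2026) bound the degree of collapse when the class is a common-radius mixture and the unconditional law is Gaussian.

For general data, stochastic guidance is known to reduce the expected reciprocal classifier probability (Li & Jiao, 2025; Azangulov et al., 2026). Metzer et al. (2026) describe the trade-off between mean alignment and relative entropy. Closest to our question, Azangulov et al. (2026) bound the relative entropy of guided DDPM with respect to the conditional law, and deduce that samples stay in the class support. Cao et al. (2026) prove support convergence for both samplers when the supports are convex and disjoint. Such guarantees limit where probability can go, but they are compatible with deleting a small mode entirely. A Girsanov bound on the opposite relative entropy excludes deletion, but guarantees only probability $e^{-O(1/m)}$.

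We prove three results for exact scores and compactly supported data. First, every stochastic sampler with scales in $[1,w]$ satisfies a dimension-free polynomial retention bound (Theorem 2). The proof applies the density identity at an auxiliary scale *below* one, where the running penalty changes sign. Second, the bounds are sharp to leading exponential order at every $\eta>0$, jointly in the mode mass and the class prior (Theorem 4). Third, a random mixture of policies with zero running penalty keeps the envelope of CFG and lowers the exponent to its minimum $w$, even for DDIM (Theorem 5).

## 2 Background on guided sampling

### 2.1 Sampling dynamics and conditional evidence

Let the data law be $\mu=\pi\mu^c+(1-\pi)\mu^o$, where $\pi\in(0,1)$. The class law $\mu^c$ and the law $\mu^o$ of the remaining data are compactly supported in $\mathbb R^d$. They may be singular, and they may overlap. For generation time $t\ge0$, put $\sigma_t=\sigma_0e^{-t}$, and let $p_t$ and $p_t^c$ be the densities of $\mu$ and $\mu^c$ convolved with $\mathcal N(0,\sigma_t^2I)$. We use the same symbol for a density and its measure.

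Following Anonymous (2027), define the evidence and the energy by
$$K_t=\log\frac{p_t^c}{p_t}\le\log\frac1\pi,\qquad E_t=\sigma_t^2\|\nabla K_t\|^2. \tag{1}$$
The sampler with stochasticity $\eta\ge0$ and scale $a_t$ is
$$dX_t=(1+\eta^2)\sigma_t^2\,[\nabla\log p_t+a_t\nabla K_t](X_t)\,dt+\sqrt2\,\eta\sigma_t\,dW_t. \tag{2}$$
DDIM is $\eta=0$, DDPM is $\eta=1$, and $\eta>1$ adds further Langevin correction. The choice $a_t\equiv1$ is conditional sampling, and $a_t\equiv w>1$ is CFG. Variance-preserving samplers reduce to (2) by rescaling space and changing time.

A *policy* chooses $a_t$ as a progressively measurable function of the trajectory and an independent random seed. For $\eta>0$ and bounded scales, Girsanov's theorem gives a unique weak solution. Write $\rho_t$ for the law of $X_t$. An *output law* $\rho$ is any weak limit point of $\rho_t$ as $t\to\infty$. Output laws exist for bounded scales, because the drift is then $-(1+\eta^2)X_t$ plus a bounded term.

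### 2.2 The transport residual and the envelope

We use a forward form of the terminal-density formula of Anonymous (2027, Theorem 7). For power functions $h$, it is the Feynman–Kac correction of Skreta et al. (2025). Appendix A proves it under our assumptions.

**Lemma 1 (Transport identity).** *Let $h:(0,\infty)\to(0,\infty)$ be smooth, and suppose that $\phi(z)=\log h(e^z)$ has bounded derivatives of every positive order. Put*
$$g_t=p_t\,h(e^{K_t}),\qquad V_t=(\phi''+\phi'^2-\phi')(K_t)\,E_t .$$
*Run (2) from $x$ with $a_t=\phi'(K_t(X_t))$ and any $\eta\ge0$. Then, for every $T<\infty$ and Borel set $A$,*
$$\int_Ag_T=\int g_0(x)\,\mathbb E_x\Big[e^{\int_0^TV_t(X_t)dt}\,\mathbf 1_A(X_T)\Big]dx. \tag{3}$$

The residual $V$ is nonnegative when $h$ is convex. Take $h(\ell)=\ell^w$, for which $\int g_0\ge1$ by Jensen's inequality. CFG started from the normalized density $g_0$ then satisfies the *envelope*
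$$\rho_T\le p_Te^{wK_T}\qquad\text{for all }T. \tag{4}$$
This is a distribution-free alignment guarantee. For example, it gives $\rho_T\{K_T\le-s\}\le e^{-ws}$.

### 2.3 Problem formulation

Fix $w>1$. The *worst-case retention* of CFG is
$$\mathcal R_{\eta,w}(m,\pi)=\inf\{\rho(A):\mu^c(A)\ge m\}. \tag{5}$$
The infimum runs over dimensions, data with class prior $\pi$, initial noise levels, Borel sets $A$, and output laws of (2) with $a_t\equiv w$ and $X_0\sim p_0^c$.

The normalized power tilt provides a benchmark. Its normalizer is at most $\pi^{1-w}$, so by Jensen's inequality it gives a set of conditional mass $m$ probability at least $\pi^{w-1}m^w$. A sampler that produced the tilt would therefore guarantee exponent $w$.

## 3 A retention guarantee for stochastic guidance

For $\eta>0$ and $\gamma\in(0,1)$, define
$$\Lambda=\frac{(\eta+\eta^{-1})^2}{4}\ge1,\qquad \kappa_\gamma=1+\Lambda\,\frac{(w-1+\gamma)^2}{\gamma(1-\gamma)}. \tag{6}$$

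**Theorem 2 (Retention).** *Let $\eta>0$ and $X_0\sim p_0^c$, and use any policy with values in $[1,w]$. For every $\gamma\in(0,1)$, $T<\infty$ and Borel set $A$,*
$$\rho_T(A)\ \ge\ \Big(\int_Ap_T^c\,e^{-\gamma K_T}\Big)^{\kappa_\gamma}. \tag{7}$$
*Every output law satisfies*
$$\rho(A)\ \ge\ \big(\pi^\gamma\mu^c(A)\big)^{\kappa_\gamma}. \tag{8}$$
*If instead $X_0\sim\mathcal N(0,\sigma_0^2I)$ and the data have norm at most $R$, both bounds hold with the additional factor $\exp\{-\frac{\kappa_\gamma}{\kappa_\gamma-1}\frac{R^2}{2\sigma_0^2}\}$.*

Since $w-1+\gamma=(1-\gamma)(w-1)+\gamma w$, the arithmetic–geometric mean inequality shows that $\kappa_\gamma$ is smallest at $\gamma_*=(w-1)/(2w-1)$. Its value there is
$$\kappa=1+w(w-1)(\eta+\eta^{-1})^2. \tag{9}$$
For DDPM, the bound reads
$$\rho(A)\ \ge\ \pi^{(w-1)(2w-1)}\,\mu^c(A)^{(2w-1)^2}.$$

**What the bound covers.** The constants involve no dimension, separation or smoothness parameter. The policy may be a time schedule, a guidance interval or a feedback rule. In particular, the Online-K rule of Anonymous (2027) is covered when run with exact scores and $\eta>0$, however inaccurate its evidence estimate is.

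**Why a scale below one appears.** At scale $1-\gamma$, the residual in Lemma 1 is $-\gamma(1-\gamma)E_t$. The Girsanov cost of changing from that scale to the actual policy is at most $\Lambda(w-1+\gamma)^2E_t$. Hölder's inequality with exponent $\kappa_\gamma$ cancels these terms path by path, so the accumulated energy never has to be estimated. Combining Girsanov's theorem with Hölder's inequality is standard for Harnack inequalities and rare-event bounds (Arnaudon et al., 2006; Atar et al., 2015). The new step is the choice of comparison sampler.

**Learned networks and finite steps.** The cancellation also holds for chains
$$X_{k+1}=b_k(X_k)+a_kd_k(X_k)+\Sigma_k^{1/2}\xi_k ,$$
with finitely many steps, arbitrary measurable $b_k,d_k$, positive definite $\Sigma_k$ and independent standard Gaussians $\xi_k$. Let $P^a$ be the path law at constant scale $a$, from a common initial law, and put $\widehat K=\log(dP^1/dP^0)$.

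**Corollary 3 (Finite-step retention).** *If $Q$ is the path law of such a chain under a policy with values in $[1,w]$, then every event $A$ satisfies*
$$Q(A)\ \ge\ \big(\mathbb E_{P^1}[e^{-\gamma_*\widehat K}\mathbf 1_A]\big)^{(2w-1)^2}.$$

Here $\widehat K$ is an explicit sum of Gaussian log-likelihood ratios, so the right side can be estimated from unguided conditional runs. Appendix B proves both statements.

## 4 The worst-case retention of CFG

Optimizing (8) over $\gamma$ gives $\mathcal R_{\eta,w}(m,\pi)\ge e^{-J(S,L)}$, where
$$J(S,L)=\inf_{0<\gamma<1}\kappa_\gamma\,(S+\gamma L),\qquad S=\log\frac1m,\quad L=\log\frac1\pi. \tag{10}$$
This is the true rate.

**Theorem 4 (Sharpness).** *Fix $w>1$, and let $m\pi\to0$ with $m,\pi\in(0,1/2]$. For every fixed $\eta>0$,*
$$\log\mathcal R_{\eta,w}(m,\pi)=-(1+o(1))\,J(S,L). \tag{11}$$
*For $\eta=0$,*
$$\frac{-\log\mathcal R_{0,w}(m,\pi)}{S+L}\to\infty. \tag{12}$$
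*Both conclusions persist if (5) is restricted to $d=1$, a fixed $\sigma_0$, mutually singular $\mu^c$ and $\mu^o$ on $[-1,1]$, and a single atom $A$. They also persist if the constant scale is replaced by a fixed schedule with values in $[1,w]$ that tends to $w$ as the noise level tends to zero.*

For $\eta>0$, the two extreme regimes have closed forms:
$$\mathcal R_{\eta,w}=m^{\kappa+o(1)}\quad(\pi\text{ fixed}),\qquad \mathcal R_{\eta,w}=\pi^{\Lambda(w-1)^2+o(1)}\quad(m\text{ fixed}). \tag{13}$$
Thus guided DDPM can reduce one half of a rare class to probability $\pi^{(w-1)^2+o(1)}$, and no further.

**What the sampler changes.** The rate depends on $\eta$ only through $\Lambda$. It is invariant under $\eta\mapsto1/\eta$, and DDPM uniquely minimizes both exponents in (13). Adding noise beyond DDPM worsens the worst case, as does removing it (Table 1).

Table 1: Retention exponents, rounded to one decimal place.

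| $w$ | Power tilt | $\eta=1$ | $\eta=1/2$ or $2$ | $\eta=0.1$ | $\eta=0$ |
|---|---|---|---|---|---|
| 1.5 | 1.5 | 4 | 5.7 | 77.5 | $\infty$ |
| 2 | 2 | 9 | 13.5 | 205.0 | $\infty$ |
| 4 | 4 | 49 | 76 | 1225.1 | $\infty$ |

**What the worst case looks like.** The class consists of an atom at the origin and a power-law density on $[0,1]$. The remaining data have a power-law density on $[-1,0]$. Over a long range of noise levels, a sample near the origin is probably from outside the class, and guidance pushes it to the right. The rest of the class then captures it.

The clean data determine the label in this example, so the clean power tilt is exactly $\mu^c$. The suppressed mode is one that the Bayes classifier assigns to the class with certainty. Appendix C gives the proof.

**What the schedule changes.** Linear and power-cosine schedules rise to their peak at the clean end (Wang et al., 2024). By Theorem 4, their worst-case rate is that of constant guidance at the peak. Lowering the coefficient budget of Anonymous (2027) within these families at a fixed peak does not improve it.

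## 5 From the worst case to guidance design

The gap between $w$ and $\kappa$ comes from the running residual. That residual vanishes when $h$ is affine. Moreover, the power function is a mixture of truncated affine functions:
$$\ell^w=w(w-1)\int_0^\infty(\ell-\theta)_+\,\theta^{w-2}\,d\theta. \tag{14}$$
CFG follows the score of the whole mixture. We instead draw one term with $\theta<1$ and follow it for the entire trajectory.

**Randomized threshold guidance.**

1. Draw $\theta\in(0,1)$ from the $\mathrm{Beta}(w-1,2)$ density $w(w-1)\theta^{w-2}(1-\theta)$.
2. Draw $X_0$ with density proportional to $(p_0^c-\theta p_0)_+$.
3. Run (2) with
$$a_t=\frac{1}{1-\theta e^{-K_t(X_t)}}. \tag{15}$$

For a fixed $\theta$, the scale (15) is that of Feedback Guidance (Koulischer et al., 2025). Our contribution is the randomization and the following guarantee.

**Theorem 5 (Optimal retention under the envelope).** *Let $w>1$ and $\eta\ge0$. Randomized threshold guidance is almost surely defined for all times. For every $T<\infty$ and Borel set $A$,*
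$$\rho_T\le\min\{p_Te^{wK_T},\ w\,p_T^c\},\qquad \rho_T(A)\ge p_T^c(A)^w. \tag{16}$$
*Output laws exist, and each satisfies*
$$\mu^c(A)^w\le\rho(A)\le w\,\mu^c(A). \tag{17}$$
*Conversely, for all $m,\pi\in(0,1)$ there are data with prior $\pi$ and an atom of conditional mass $m$ to which every output law of any sampler satisfying (4) gives probability at most $(1-\pi)^{1-w}m^w$.*

The exponent $w$ is therefore optimal at every prior, and the constant one is optimal uniformly over priors. The guarantee (17) depends on neither the prior nor the sampler. At $w=2$ it replaces exponent $9$ for DDPM, and an infinite exponent for DDIM, by exponent $2$.

**Initialization.** As $\sigma_0\to\infty$, both $p_0$ and $p_0^c$ approach $\mathcal N(0,\sigma_0^2I)$ in total variation, and so does the density in step 2. A Gaussian start therefore changes each probability by an additive $o(1)$, under any convention on the vanishing event $e^{K_0}\le\theta$.

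## 6 Conclusion and limitations

With exact scores and compactly supported data, stochastic CFG retains polynomial probability on every subpopulation. The sharp exponent is $1+w(w-1)(\eta+\eta^{-1})^2$, which is smallest for DDPM and diverges in the DDIM limit. Randomized thresholds achieve exponent $w$ under the same envelope.

These are worst-case statements. The extremal data depend on $(m,\pi)$ and use many noise scales, and we do not claim sharpness for guidance confined to a fixed noise interval. Only Corollary 3 covers learned scores or finite steps, and it compares the guided model with its own conditional sampler. The threshold policy needs exact evidence and unbounded scales. It matches the envelope of CFG, which does not imply that it matches the mean alignment or perceptual quality of CFG on a given dataset. We report no experiments.

## References

Anonymous. Classifier-free guidance from DDPM to DDIM: Inverse optimal control and terminal laws. Under review at ICLR, 2027.

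M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*, 130, 2006.

R. Atar, K. Chowdhary, and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA Journal on Uncertainty Quantification*, 3, 2015.

I. Azangulov, P. Potaptchik, Q. Li, E. Aamari, G. Deligiannidis, and J. Rousseau. Adaptive diffusion guidance via stochastic optimal control. *AISTATS*, 2026.

A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. *TMLR*, 2025.

R. Cao, Y. Wu, and N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.

M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. *NeurIPS*, 2024.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

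J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

E. Jiang and Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.

C. Jin, Q. Shi, and Y. Gu. Stage-wise dynamics of classifier-free guidance in diffusion models. *ICLR*, 2026.

F. Koulischer, F. Handke, J. Deleu, T. Demeester, and L. Ambrogioni. Feedback guidance of diffusion models. *NeurIPS*, 2025.

G. Li and Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. *ICML*, 2025.

G. Metzer, A. Elad, D. Cohen-Or, and R. Giryes. Perception–alignment tradeoff in CFG based sampling. arXiv:2611.39906, 2026.

D. Pfrommer, C. Yuan, F. Permenter, and A. Jadbabaie. Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719, 2026.

M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*, 2025.

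J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

S. Teufel and R. Tumulka. Simple proof for global existence of Bohmian trajectories. *Communications in Mathematical Physics*, 258, 2005.

X. Wang et al. Analysis of classifier-free guidance weight schedulers. arXiv:2404.13040, 2024.

Y. Wang et al. Visualizing distribution coverage in generative diffusion models. arXiv:2609.38853, 2026.

Y. Wu, M. Chen, Z. Li, M. Wang, and Y. Wei. Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. *ICML*, 2024.

## A Proof of the transport identity

Throughout the appendices, $\lambda=1+\eta^2$.

By Tweedie's formula, $x+\sigma_t^2\nabla\log p_t(x)$ is a posterior mean, and its spatial derivatives are rescaled posterior cumulants. The same holds for $p_t^c$. Compact support therefore makes $\nabla K_t$, $V_t$ and all their spatial derivatives bounded on $[0,T]\times\mathbb R^d$. The drift has bounded spatial derivatives of every positive order, and $g_t$ and its derivatives have Gaussian decay.

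Both $p_t$ and $p_t^c$ solve $(\partial_t+\sigma_t^2\Delta)p=0$. With $\ell=e^{K_t}$, the chain rule gives
$$(\partial_t+\sigma_t^2\Delta)g_t=\sigma_t^2p_t\,h''(\ell)\|\nabla\ell\|^2=V_tg_t,$$
because $\ell^2h''/h=\phi''+\phi'^2-\phi'$. The generator of the sampler is
$$\mathcal L_t=\lambda\sigma_t^2\nabla\log g_t\cdot\nabla+\eta^2\sigma_t^2\Delta .$$
Thus $\mathcal L_t^*g_t=-\sigma_t^2\Delta g_t$ for every $\eta$, and $\partial_tg_t=\mathcal L_t^*g_t+V_tg_t$.

For $f\in C_c^\infty$, let $u_t(x)=\mathbb E_{t,x}[f(X_T)e^{\int_t^TV_s(X_s)ds}]$. By the bounds above, $u$ is $C^{1,2}$ with bounded spatial derivatives, and it solves $(\partial_t+\mathcal L_t+V_t)u=0$. This also holds at $\eta=0$. Integration by parts gives $\frac d{dt}\int u_tg_t=0$. Hence the two finite measures in (3) agree on $C_c^\infty$, and so are equal. ∎

## B Proofs of the retention bounds

### B.1 Proof of Theorem 2

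Let $\nu$ be the initial density. Put $g_t=p_t^ce^{-\gamma K_t}$, $\mathcal E=\int_0^TE_t(X_t)\,dt$ and $q=1/(\kappa_\gamma-1)$, so that
$$q\Lambda(w-1+\gamma)^2=\gamma(1-\gamma). \tag{B.1}$$
Let $Q$ be the joint law of the seed and the guided path on $[0,T]$. Let $P$ be the corresponding law at constant scale $1-\gamma$, also started from $\nu$. Lemma 1 with $h(\ell)=\ell^{1-\gamma}$ gives
$$\int_Ag_T=\mathbb E_P\Big[\frac{g_0}{\nu}(X_0)\,e^{-\gamma(1-\gamma)\mathcal E}\,\mathbf 1_A(X_T)\Big]. \tag{B.2}$$

By Girsanov's theorem, $Z=dQ/dP=\exp(M_T-\frac12\langle M\rangle_T)$, where
$$M_T=\frac{\lambda}{\sqrt2\,\eta}\int_0^T(a_t-1+\gamma)\,\sigma_t\nabla K_t(X_t)\cdot dW_t,\qquad \tfrac12\langle M\rangle_T\le\Lambda(w-1+\gamma)^2\mathcal E .$$
The integrand is bounded, so every stochastic exponential below is a true martingale. By (B.1),
$$Z^{-q}e^{-(1+q)\gamma(1-\gamma)\mathcal E}\le\exp\big(-qM_T-\tfrac12q^2\langle M\rangle_T\big). \tag{B.3}$$
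The right side has conditional mean one given $X_0$.

Insert $Z^{1/\kappa_\gamma}Z^{-1/\kappa_\gamma}$ in (B.2), and apply Hölder's inequality with the conjugate exponents $\kappa_\gamma$ and $1+q$. Since $(1+q)/\kappa_\gamma=q$, inequality (B.3) yields
$$\int_Ag_T\le\rho_T(A)^{1/\kappa_\gamma}\,\|g_0/\nu\|_{L^{1+q}(\nu)}. \tag{B.4}$$

**Initialization.** Suppose that $\nu=p_0^c$. Equation (B.1) gives $q\le(1-\gamma)/\gamma$, that is, $\gamma(1+q)\le1$. Since $\int p_0^ce^{-K_0}=1$, Jensen's inequality bounds the norm in (B.4) by one. This proves (7).

Suppose instead that $\nu=\mathcal N(0,\sigma_0^2I)$. We have $g_0\le(1-\gamma)p_0^c+\gamma p_0$, which is a mixture of densities $\mathcal N(y,\sigma_0^2I)$ with $\|y\|\le R$. The ratio of each such density to $\nu$ has $L^{1+q}(\nu)$ norm $e^{q\|y\|^2/(2\sigma_0^2)}$. Minkowski's inequality gives the stated factor.

**Output laws.** By (1), $\int_Ag_T\ge\pi^\gamma p_T^c(A)$. Let $\rho_{T_k}\to\rho$ weakly with $T_k\to\infty$. Let $A$ be closed, with closed $\varepsilon$-neighborhood $A_\varepsilon$. The portmanteau theorem gives
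$$\rho(A_\varepsilon)\ge\limsup_k\rho_{T_k}(A_\varepsilon),\qquad\liminf_kp_{T_k}^c(A_\varepsilon)\ge\mu^c(A).$$
Letting $\varepsilon\downarrow0$ proves (8) for closed sets. Inner regularity of $\mu^c$ extends it to Borel sets. ∎

### B.2 Proof of Corollary 3

Put $\mathcal E=\frac12\sum_k\|\Sigma_k^{-1/2}d_k(X_k)\|^2$. Completing the square in each transition gives
$$e^{-\gamma\widehat K}dP^1=e^{-\gamma(1-\gamma)\mathcal E}dP^{1-\gamma},$$
which replaces (B.2). Under $P^{1-\gamma}$, let $M=\sum_k(a_k-1+\gamma)\,\Sigma_k^{-1/2}d_k\cdot\xi_k$, and let $\langle M\rangle$ be the sum of its conditional variances. Then $dQ/dP^{1-\gamma}=e^{M-\langle M\rangle/2}$ and $\frac12\langle M\rangle\le(w-1+\gamma)^2\mathcal E$. The increments are conditionally Gaussian, so $e^{-qM-q^2\langle M\rangle/2}$ has mean one. The Hölder argument of Appendix B.1 now applies with $\Lambda=1$ and $\gamma=\gamma_*$. ∎

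## C Proof of sharpness

Theorem 2 gives one direction of (11). For the other, put $N=S+L\to\infty$. It suffices to treat sequences along which $S/N\to\alpha\in[0,1]$. The function $J$ is homogeneous and upper semicontinuous, being an infimum of linear functions. Also $J(\alpha,1-\alpha)\ge\Lambda(w-1)^2>0$. It is therefore enough to prove
$$\liminf\frac{-\log\mathcal R_{\eta,w}(m,\pi)}{N}\ge J(\alpha,1-\alpha), \tag{C.1}$$
with the right side read as $+\infty$ when $\eta=0$.

### C.1 The data and the rescaled dynamics

Fix a small $\delta>0$ and put $\alpha'=1-\delta$. Next fix a large $T$, and put $n=N/T$. We first let $n\to\infty$ with $\delta$ and $T$ fixed, so that
$$m=e^{-n(\alpha T+o(1))},\qquad\pi=e^{-n((1-\alpha)T+o(1))}.$$
Take $A=\{0\}$ and
$$\mu^c=m\,\delta_0+(1-m)(n\alpha+1)y^{n\alpha}\mathbf 1_{[0,1]}(y)\,dy,\qquad \mu^o=(n\alpha'+1)|y|^{n\alpha'}\mathbf 1_{[-1,0]}(y)\,dy, \tag{C.2}$$
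where $\delta_0$ is the unit mass at the origin.

Shift time so that the noise level at time $\tau$ is $e^{-\tau}/\sqrt n$. For fixed $\sigma_0$ and large $n$, sampling starts at a negative time. Put $U_\tau=e^\tau X_\tau$, $\tau_1=\delta T$ and $\tau_2=(1-\delta)T$.

Let $Y$ denote the clean datum. Given a noisy observation $e^{-\tau}u$, define three posterior quantities:

- $D^c\ge0$ is the mean of $e^\tau Y$ under the prior $\mu^c$.
- $D^o\ge0$ is the mean of $-e^\tau Y$ under the prior $\mu^o$.
- $\omega$ is the probability of $\{Y<0\}$ under the prior $\mu$.

The Gaussian family has monotone likelihood ratios, so $D^o$ and $\omega$ are nonincreasing in $u$. The guided posterior mean is
$$D=D^c+(w-1)\,\omega\,(D^c+D^o)\ \ge\ D^c\ \ge\ 0. \tag{C.3}$$
By Tweedie's formula, (2) becomes
$$dX=\lambda e^{-\tau}(D-U)\,d\tau+dM,\qquad dM=\eta\sqrt{2/n}\,e^{-\tau}dW, \tag{C.4}$$
$$dU=B\,d\tau+\eta\sqrt{2/n}\,dW,\qquad B(\tau,u)=\lambda D(\tau,u)-\eta^2u. \tag{C.5}$$

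### C.2 The limiting drift

The function $\alpha\log y-(y-u)^2/2$ is strongly concave on $y\ge0$, with the logarithm omitted when $\alpha=0$. Write $F_\alpha(u)$ for its maximum, which is attained at
$$y_\alpha(u)=\tfrac12\big(u+\sqrt{u^2+4\alpha}\big).$$
Define
$$\begin{aligned}B_\infty(u)&=\lambda\,[\,w\,y_\alpha(u)+(w-1)\,y_{\alpha'}(-u)\,]-\eta^2u\\&=\frac{1-\eta^2}{2}\,u+\frac\lambda2\Big[w\sqrt{u^2+4\alpha}+(w-1)\sqrt{u^2+4\alpha'}\Big].\end{aligned}$$

We compute $\beta_*=\inf_uB_\infty(u)$. Put
$$\Gamma_\gamma=\frac{w^2}{1-\gamma}+\frac{(w-1)^2}{\gamma}=1+\frac{(w-1+\gamma)^2}{\gamma(1-\gamma)},\qquad\bar\alpha_\gamma=(1-\gamma)\alpha+\gamma\alpha'.$$
For $v,v'\ge0$, expanding the product shows that
$$\big(w\sqrt v+(w-1)\sqrt{v'}\big)^2=\inf_\gamma\Gamma_\gamma\,\big((1-\gamma)v+\gamma v'\big).$$
Consequently
$$B_\infty(u)=\inf_\gamma\Big[\frac{1-\eta^2}{2}\,u+\frac\lambda2\sqrt{\Gamma_\gamma}\sqrt{u^2+4\bar\alpha_\gamma}\Big].$$
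For $c_2>|c_1|$ and $v>0$, one has $\inf_u[c_1u+c_2\sqrt{u^2+v}]=\sqrt{v(c_2^2-c_1^2)}$. Exchanging the two infima gives $\beta_*\ge0$ and
$$\beta_*^2=\inf_\gamma\bar\alpha_\gamma\big[4\eta^2+\lambda^2(\Gamma_\gamma-1)\big].$$
For $\eta>0$, the bracket equals $4\eta^2\kappa_\gamma$. Moreover, $\bar\alpha_\gamma\ge(1-\delta)(\alpha+\gamma(1-\alpha))\ge(1-\delta)\gamma$. Hence
$$\beta_*^2\ge(1-\delta)(w-1)^2\quad(\eta\ge0),\qquad\beta_*^2\ge4\eta^2(1-\delta)J(\alpha,1-\alpha)\quad(\eta>0). \tag{C.6}$$

Set $\beta=(1-\delta)\beta_*$ and $H=\max\{1,\,2\beta,\,2\beta/(w-1)\}$. Neither depends on $T$ or $n$.

### C.3 A lower bound on the actual drift

**Lemma 6.** *For all sufficiently large $T$, and then all sufficiently large $n$, the following hold, with $x=e^{-\tau}u$.*

*(a) If $\max\{e^{-\tau},e^{-T}\}\le x\le1/2$, then $\lambda(D-u)\ge-1/2$.*

*(b) If $\tau\in[\tau_1,\tau_2]$ and $x\le1/2$, then $B(\tau,u)\ge\beta$.*

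*Proof.* (a) Let $f$ be the density of the continuous part of $\mu^c$. For $0\le x\le1/2$, we have $f(x+v)\ge f(x-v)$ for all $v\ge0$. The posterior mean of $Y$ under this part is therefore at least $x$.

This part gives $[x/2,x]$ mass at least $x^{n\alpha+1}/4$. The posterior odds of the atom against it are thus at most
$$4m\,x^{-n\alpha-1}e^{-3nu^2/8}\le4m\,e^{(n\alpha+1)T}e^{-3nu^2/8}\le e^{-nu^2/4}.$$
The last step uses $u\ge1$ and $me^{n\alpha T}=e^{o(n)}$. By (C.3), $D\ge u(1-e^{-nu^2/4})$. For large $n$, we have $\lambda ue^{-nu^2/4}\le1/2$ for all $u\ge1$, which proves (a).

(b) We consider three ranges of $u$.

*The range $|u|\le H$.* Take $T$ large enough that $e^{\tau_1}>H+2$. The maximizers $y_\alpha(u)$ and $y_{\alpha'}(-u)$ then lie below the rescaled support endpoint $e^\tau$. By Laplace's method, the unnormalized posterior weights of the three parts of $\mu$ have the following limiting logarithms, after division by $n$:
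$$\begin{aligned}\text{atom:}\quad&-T-u^2/2,\\ \text{continuous class part:}\quad&-(1-\alpha)T-\alpha\tau+F_\alpha(u),\\ \text{remaining data:}\quad&-(1-\delta)\tau+F_{\alpha'}(-u).\end{aligned}$$
Within these parts, the posterior of $e^\tau Y$ concentrates at $0$, $y_\alpha(u)$ and $-y_{\alpha'}(-u)$, respectively. The means converge as well, since $|e^\tau Y|\le e^T$.

The terms depending on $u$ are bounded independently of $T$. Up to those terms, the third exponent exceeds the first by at least $\delta T$, and exceeds the second by $(1-\alpha)(T-\tau)+\delta\tau\ge\delta^2T$. For large $T$, it follows that $\omega\to1$. Also $D^o\to y_{\alpha'}(-u)$.

If $\alpha>0$, the second exponent exceeds the first by at least $\alpha\delta T-O(1)$, which is positive for large $T$. If $\alpha=0$, the difference is $u_+^2/2$. This is positive for $u>0$, while for $u\le0$ both class parts concentrate at $0=y_0(u)$. In every case, $D^c\to y_\alpha(u)$.

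These limits hold along every convergent sequence $(\tau_n,u_n)$ in $[\tau_1,\tau_2]\times[-H,H]$, so they are uniform there. Hence $B\to B_\infty\ge\beta_*>\beta$ uniformly on this set.

*The range $u<-H$.* Equations (C.3) and (C.5) give $B\ge(w-1)\omega D^o$. By monotonicity, $\omega D^o$ is at least its value at $-H$, which converges uniformly in $\tau$ to $y_{\alpha'}(H)\ge H$. Hence $B\ge(w-1)H/2\ge\beta$ for large $n$.

*The range $u>H$, $x\le1/2$.* Part (a) applies because $\tau\le T$ and $u\ge1$. It gives $B=u+\lambda(D-u)\ge u/2\ge\beta$. ∎

### C.4 The probability of reaching the atom

**Paths rarely return.** For $s\le T$ and $4e^{-s}\le r\le1/2$, define
$$G(s,r)=\Big\{\sup_{\tau\ge s}|M_\tau-M_s|\ge r/8\Big\}.$$
The quadratic variation of $M$ after time $s$ is $\eta^2e^{-2s}/n$. Therefore
$$\mathbb P(G(s,r))\le2\exp\Big(-\frac{nr^2e^{2s}}{128\eta^2}\Big), \tag{C.7}$$
and the event is empty when $\eta=0$.

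Outside $G(s,r)$, a path that is at least $r$ at some time $\tau\ge s$ never later reaches $r/2$. Otherwise it would cross from $r$ to $r/2$ while staying in $[r/2,r]$. During that crossing, Lemma 6(a) bounds the total drift in (C.4) below by $-e^{-s}/2\ge-r/8$. The noise contributes more than $-r/4$. Together they cannot produce the displacement $-r/2$.

Put $r_2=\delta Te^{-\tau_2}$, $G_1=G(\tau_1,1/2)$ and $G_2=G(\tau_2,r_2)$. For large $T$, both pairs are admissible and satisfy $re^s\ge\delta T$.

**Paths rarely enter far to the left.** Since $\mu^c$ is supported on $[0,1]$, the initial state dominates a $\mathcal N(0,\sigma_0^2)$ variable. Start the linear equation $d\widetilde X=-\lambda\widetilde X\,d\tau+dM$ from that variable. Since $D\ge0$, we have $X\ge\widetilde X$ at all times. The variance equation shows that $\widetilde X_\tau\sim\mathcal N(0,e^{-2\tau}/n)$. Thus
$$G_3=\{U_{\tau_1}<-\delta T\}\quad\text{satisfies}\quad\mathbb P(G_3)\le e^{-n\delta^2T^2/2}.$$

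**Noise rarely offsets the drift.** Put $b=(1-2\delta)\beta-2\delta$, which is positive for small $\delta$ by (C.6). The event
$$G_4=\big\{\eta\sqrt{2/n}\,(W_{\tau_2}-W_{\tau_1})<-bT\big\}$$
has probability at most $e^{-nTb^2/(4\eta^2)}$, and is empty when $\eta=0$.

**Conclusion.** Suppose that none of $G_1,\dots,G_4$ occurs. If $X\ge1/2$ at some time in $[\tau_1,\tau_2]$, then $X>1/4$ thereafter. Otherwise, Lemma 6(b) and (C.5) give
$$U_{\tau_2}\ge-\delta T+(1-2\delta)\beta T-bT=\delta T,$$
so $X_{\tau_2}\ge r_2$. In both cases, $X_\tau>r_2/2$ for all $\tau\ge\tau_2$.

Apply the portmanteau theorem to the open set $(-\infty,r_2/2)$, and recall that $N=nT$. Every output law satisfies
$$\rho(\{0\})\le5e^{-c\delta^2TN}+e^{-Nb^2/(4\eta^2)}, \tag{C.8}$$
where $c>0$ depends only on $\eta$, and the last term is absent when $\eta=0$.

The number $T$ can be arbitrarily large. For $\eta=0$, this proves (C.1). For $\eta>0$, the left side of (C.1) is at least $b^2/(4\eta^2)$. Letting $\delta\downarrow0$ and using (C.6) proves (C.1) in this case too.

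**Schedules.** Theorem 2 already covers schedules. In the construction, $D$ is nondecreasing in the scale. The argument needs only a scale of at least one at all times, and of at least $w$ on $[\tau_1,\tau_2]$, where the noise level is below $n^{-1/2}$. For a schedule tending to $w$, it therefore applies with every $w'\in(1,w)$. The corresponding rate satisfies $J_{w'}\ge\big(\frac{w'-1}{w-1}\big)^2J_w$. Letting $w'\uparrow w$ completes the proof of Theorem 4. ∎

## D Proof of the threshold guarantee

### D.1 A fixed threshold

Fix $\theta\in(0,1)$. Put $g_t=p_t^c-\theta p_t$ and $Z_\theta=\int(g_0)_+\ge1-\theta$. On $\{g_t>0\}$, the scale (15) gives drift $\lambda\sigma_t^2\nabla\log g_t$. Define
$$\zeta_\varepsilon=\inf\{t\ge0:e^{K_t(X_t)}\le\theta+\varepsilon\}.$$

**Domination before stopping.** Mollify $\max\{\ell-\theta,\varepsilon/2\}$ to obtain a smooth, positive, convex function $h_\varepsilon\ge(\ell-\theta)_+$. Choose it to be constant for $\ell\le\theta$ and equal to $\ell-\theta$ for $\ell\ge\theta+\varepsilon$. It satisfies the assumptions of Lemma 1, with $V\ge0$.

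The threshold sampler agrees with the $h_\varepsilon$ sampler until $\zeta_\varepsilon$, so it is well defined up to that time. Its initial density is at most $p_0h_\varepsilon(e^{K_0})/Z_\theta$. Lemma 1 therefore gives
$$\mathbb P(X_t\in dx,\ t<\zeta_\varepsilon)\le Z_\theta^{-1}g_t(x)\,\mathbf 1\{e^{K_t(x)}>\theta+\varepsilon\}\,dx. \tag{D.1}$$

**The threshold is never reached.** We use a logarithmic estimate of the kind used for Bohmian trajectories by Teufel & Tumulka (2005). Since $\partial_tg_t=-\sigma_t^2\Delta g_t$, Itô's formula gives, before $\zeta_\varepsilon$,
$$d\log g_t(X_t)=\sigma_t^2\Big[(\eta^2-1)\frac{\Delta g_t}{g_t}+\|\nabla\log g_t\|^2\Big]dt+\sqrt2\,\eta\sigma_t\nabla\log g_t\cdot dW_t .$$
The stopped stochastic integral has mean zero, because its integrand grows at most linearly in $X_t$. Dropping the nonnegative term and using (D.1), we obtain
$$\mathbb E\big[-\log g_{T\wedge\zeta_\varepsilon}(X_{T\wedge\zeta_\varepsilon})\big]\le\mathbb E[-\log g_0(X_0)]+\frac{|1-\eta^2|}{Z_\theta}\int_0^T\sigma_t^2\|\Delta g_t\|_{L^1}\,dt .$$
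The right side does not depend on $\varepsilon$, and it is finite by Gaussian decay.

Let $C_T$ bound $p_t$ and $p_t^c$ on $[0,T]\times\mathbb R^d$. The stopped value of $g$ is always at most $C_T$, and it is at most $\varepsilon C_T$ on $\{\zeta_\varepsilon\le T\}$. Hence $\mathbb P(\zeta_\varepsilon\le T)=O(1/\log(1/\varepsilon))$. The sampler is therefore defined for all times. Letting $\varepsilon\downarrow0$ in (D.1) shows that its law satisfies
$$\rho_T^\theta\le\frac{(p_T^c-\theta p_T)_+}{1-\theta}. \tag{D.2}$$

### D.2 Averaging and optimality

Integrating (D.2) against the Beta density gives
$$\rho_T\le p_T\,w(w-1)\int_0^1(e^{K_T}-\theta)_+\,\theta^{w-2}\,d\theta .$$
By (14), this is at most $p_Te^{wK_T}$. Bounding the positive part by $e^{K_T}$ shows that it is also at most $w\,p_T^c$.

Let $m=p_T^c(A)$. Applying (D.2) to the complement of $A$ gives
$$\rho_T^\theta(A)\ge\Big(1-\frac{1-m}{1-\theta}\Big)_+=\frac{(m-\theta)_+}{1-\theta}.$$
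Averaging over $\theta$ and using (14) yields $\rho_T(A)\ge m^w$. This proves (16). The bound $\rho_T\le w\,p_T^c$ gives tightness and passes to weak limits. The lower bound passes to weak limits as in Appendix B.1. This proves (17).

For the converse, take $\mu^c=m\delta_0+(1-m)\delta_1$ and $\mu^o=\delta_0$. Put $v=\mu(\{0\})\ge1-\pi$ and $I=(-\infty,1/2)$. As $T\to\infty$, we have $p_T(I)\to v$, and the bounded function $e^{K_T}$ converges to $m/v$ in $p_T$-probability on $I$. For any sampler satisfying (4), the portmanteau theorem gives
$$\rho(\{0\})\le\rho(I)\le\lim_{T\to\infty}\int_Ip_Te^{wK_T}=v^{1-w}m^w\le(1-\pi)^{1-w}m^w .$$
This completes the proof of Theorem 5. ∎
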